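# Admissibility of Kullback-Leibler loss estimators within the exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Stein unbiased estimator of the Kullback-Leibler synthesis loss (SUKLS) can be made more reliable for all signals at once. Under Gamma noise we answer this question for every linear filter. SUKLS, which estimates the loss up to a constant, is admissible exactly when the filter is diagonal. Once the constant is also estimated, a critical dimension appears. For the maximum likelihood predictor, admissibility holds up to dimension three under Gamma noise and only in dimension one under inverse Gaussian noise, against Johnstone's dimension four under Gaussian noise. The Gaussian and Gamma thresholds follow from one criterion, on the encounters of two independent Lévy paths. We also give an explicit correction of SUKLS for non-linear predictors in general continuous exponential families.

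**MSC:** Primary 62C15; secondary 62F10, 60G51.

**Keywords:** loss estimation, admissibility, Kullback-Leibler divergence, Gamma noise, Lévy process.

## 1. Introduction

Let $\hat\mu(Y)$ be a predictor of the mean $\mu\in\mathbb R^d$ of a noisy observation $Y$. Its loss cannot be observed, so one reports an estimate of it, such as Stein's SURE [14]. For continuous noise in the exponential family, Deledalle [3] introduced an unbiased estimator of a Kullback-Leibler loss. He assessed it by its *reliability*, the mean squared difference between the estimate and the realized loss, and gave an upper bound on this quantity. We ask whether another estimator can have smaller reliability whatever $\mu$ is.

**Synthesis loss.** Let $Y$ have density
$$p(y;\theta)=h(y)\exp(\langle y,\theta\rangle-A(\theta))$$
on an open set $O\subset\mathbb R^d$, on which $h$ is positive and $C^1$. Then $\mu=\nabla A(\theta)$, and we define $\hat\theta$ by $\hat\mu=\nabla A(\hat\theta)$. The synthesis loss and its reduced form are
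$$\mathrm{KLS}=\mathcal D(P_{\hat\theta}\|P_\theta)=\langle\hat\theta-\theta,\hat\mu\rangle-A(\hat\theta)+A(\theta),\qquad \overline{\mathrm{KLS}}=\mathrm{KLS}-A(\theta).$$
Theorem 4.1 of [3] estimates $\overline{\mathrm{KLS}}$ without bias by
$$\mathrm{SUKLS}=\langle\hat\theta+\nabla\log h(Y),\hat\mu\rangle+\operatorname{div}\hat\mu-A(\hat\theta).$$
For Gaussian, Gamma and inverse Gaussian noise, $A(\theta)$ has an unbiased estimator $\hat A(Y)$. The *completed* estimator $\mathrm{SUKLS}^c=\mathrm{SUKLS}+\hat A$ is then the unique unbiased estimator of KLS itself. The errors of the two estimators are
$$\bar D=\overline{\mathrm{KLS}}-\mathrm{SUKLS}=-\frac{\operatorname{div}(p\hat\mu)}{p}(Y),\qquad D=\mathrm{KLS}-\mathrm{SUKLS}^c=\bar D+A(\theta)-\hat A. \tag{1.1}$$

**Reliability and admissibility.** Subtracting a statistic $\gamma(Y)$ from $\mathrm{SUKLS}^c$ changes its reliability $\mathbb ED^2$ by
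$$\Delta(\gamma)=\mathbb E[\gamma^2+2D\gamma].$$
The same holds for SUKLS with $\bar D$ in place of $D$. An estimator is *admissible* if no competitor is at least as reliable for every $\mu$ and strictly more reliable for some $\mu$.

Suppose that $\mathbb ED^2$ is finite. Since $\Delta(\gamma/2)=\Delta(\gamma)/2-\mathbb E\gamma^2/4$, admissibility is equivalent to
$$\Delta(\gamma)\le0\ \text{ for all }\mu\quad\Longrightarrow\quad\gamma=0\ \text{ a.e.}$$
By the Cauchy-Schwarz inequality, $\Delta(\gamma)\le 0$ also implies
$$\mathbb E\gamma^2\le4\,\mathbb ED^2. \tag{1.2}$$

**Related works.** Johnstone [8] proved that for Gaussian noise and $\hat\mu=Y$, SURE is admissible if and only if $d\le4$. Lele [9, 10] gave conditions for admissibility and inadmissibility of estimators of quadratic losses in exponential families, including Poisson and Gamma models. Fourdrinier and Wells [5] survey the subject. Matsuda [12] showed that the corrected AIC is inadmissible as an estimator of the Kullback-Leibler discrepancy in Gaussian multivariate regression. To our knowledge, the admissibility of SUKLS under non-Gaussian noise has not been studied.

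We borrow three ideas.

- The link between admissibility and Markov processes is due to Brown [2]. His criterion is recurrence, whose threshold between dimensions two and three also appears for predictive densities in Gamma models [11].
- A threshold between three and four is known for another problem, the estimation of one coordinate of a location vector [1, 13]. We use the parabolic scaling found there, which is also that of Fujita's critical exponent [6].
- We test a semilinear inequality against a Green function, as is done on graphs in [7].

**Contributions.** Table 1 summarizes the answers. The main results are the following.

1. If the trajectories of $\dot y=\hat\mu(y)$ enter the support from its boundary, subtracting the reciprocal of their age improves SUKLS by an exactly known amount (Theorem 3.1).
2. In invariant problems whose error is described by a Lévy process, admissibility holds if and only if two independent paths spend an infinite expected time near each other (Theorem 3.3).
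3. Under Gamma noise, admissibility of both estimators is decided for all linear filters (Theorem 4.1).
4. Under inverse Gaussian noise, $\mathrm{SUKLS}^c$ for $\hat\mu=Y$ is admissible only when $d=1$ (Theorem 5.1).

*Table 1. Conditions for admissibility. Here $\psi$ is the digamma function and $L$ is the Gamma shape parameter.*

| Noise | Predictor | Estimator | Admissible if and only if |
|---|---|---|---|
| Gaussian | $Y$ | $\mathrm{SUKLS}^c$ | $d\le4$ (Johnstone [8]) |
| Gamma | $Y$ | $\mathrm{SUKLS}^c$ | $d\le3$ |
| Inverse Gaussian | $Y$ | $\mathrm{SUKLS}^c$ | $d=1$ |
| Gaussian | $WY$, $W$ symmetric | $\mathrm{SUKLS}^c$ | eigenvalues in $[\frac12,1]$, at most four equal to $1$ |
| Gamma | $WY$ | SUKLS | $W$ diagonal |
| Gamma | $WY$ | $\mathrm{SUKLS}^c$ | $W$ diagonal and $d\le3$, or $W=L\psi'(L)\mathrm{Id}_4$ |

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

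## 2. Admissibility under Gaussian noise

Let $Y\sim\mathcal N(\mu,\mathrm{Id}_d)$, so that $\mathrm{KLS}=\|\hat\mu-\mu\|^2/2$ and $\mathrm{SUKLS}^c=\mathrm{SURE}/2$. We first extend Johnstone's theorem to symmetric filters, as a point of comparison.

**Proposition 2.1 (Symmetric filters).** *Let $\hat\mu=WY$ with $W$ symmetric. Then $\mathrm{SUKLS}^c$ is admissible if and only if all eigenvalues of $W$ lie in $[\frac12,1]$ and at most four of them equal $1$.*

*Proof.* After a rotation, $W=\operatorname{diag}(w_i)$. Then $D$ is the sum of the independent centered variables $D_i=K_i-U_i$, where
$$2K_i=(w_iY_i-\mu_i)^2,\qquad 2U_i=(1-w_i)^2Y_i^2+2w_i-1.$$
An improvement on a subset of coordinates is therefore an improvement overall.

If $w_i<\frac12$, then $\gamma=\min(U_i,0)$ gives $\Delta<0$, because $K_i\ge0$. If $\kappa=w_i-1>0$, Stein's lemma gives $\mathbb E[D_i\gamma]=\mathbb E[\gamma''/2+\kappa Y_i\gamma']$. For $\gamma=\kappa e^{-\kappa Y_i^2}$ we obtain $\Delta=\mathbb E[\gamma^2-2\kappa\gamma]<0$. If five eigenvalues equal $1$, Johnstone's theorem applies.

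Conversely, assume the condition, and let $\Delta(\gamma)\le0$ for all $\mu$. Let $Y'$ collect the coordinates with $w_i=1$, and let $D'$ be the sum of their errors. Give the other means independent priors $\mathcal N(0,s_i/(1-s_i))$, with $s_i=2w_i-1$. Their posteriors are $\mathcal N(s_iY_i,s_i)$, so that $\mathbb E[D_i\mid Y]=0$ for these coordinates. By (1.2) we may average $\Delta$ over the priors, which gives
$$\mathbb E\gamma^2+2\,\mathbb E[D'\tilde\gamma]\le0,\qquad\tilde\gamma=\mathbb E[\gamma\mid Y'],$$
for every value of the mean of $Y'$. Jensen's inequality and Johnstone's theorem give $\tilde\gamma=0$, and then $\gamma=0$. ∎

## 3. Two tools for the exponential family and beyond

### 3.1. The flow of the predictor

By (1.1), the error of SUKLS is a divergence, which suggests viewing $\hat\mu$ as a vector field. For $y\in O$, let $\tau(y)\in(0,\infty]$ be the lifetime in $O$ of the solution of $\dot z=-\hat\mu(z)$, $z(0)=y$.

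**Theorem 3.1 (Flow correction).** *Assume that $\hat\mu$ is $C^1$ and that the solutions of $\dot y=\hat\mu(y)$ exist and stay in $O$ for all positive times. Assume also that $\mathbb E\bar D=0$ and $\mathbb E\bar D^2<\infty$ for every $\theta$. Then $\mathbb E\tau^{-2}<\infty$, and for all $T\ge0$,*
$$\mathbb E\big[\bar D\,(\tau^{-1}-T)_+\big]=-\mathbb E\big[\tau^{-2};\ \tau^{-1}>T\big]. \tag{3.1}$$
*In particular,*
$$\mathbb E\big(\mathrm{SUKLS}-\tau^{-1}-\overline{\mathrm{KLS}}\big)^2=\mathbb E\big(\mathrm{SUKLS}-\overline{\mathrm{KLS}}\big)^2-\mathbb E\tau^{-2},$$
*and SUKLS is inadmissible if $\tau$ is finite on a set of positive measure.*

*Proof.* The forward flow $\Phi_t$ is a diffeomorphism from $O$ onto $\{\tau>t\}$. Let $J_t$ be its Jacobian. Liouville's formula and (1.1) give
$$\frac{d}{dt}\big[(p\circ\Phi_t)J_t\big]=-\big((\bar Dp)\circ\Phi_t\big)J_t.$$
We integrate over $[0,t]\times O$, where the right side has $L^1$ norm at most $t\,\mathbb E|\bar D|$. Since $\mathbb E\bar D=0$,
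$$F(t):=\mathbb P(\tau\le t)=-\int_0^t\mathbb E[\bar D;\ \tau\le r]\,dr.$$
For $M>T$, we have
$$(\min(\tau^{-1},M)-T)_+=\int_{1/M}^{1/T}r^{-2}\mathbf 1_{\tau\le r}\,dr.$$
Fubini's theorem then yields
$$\mathbb E\big[\bar D\,(\min(\tau^{-1},M)-T)_+\big]=-\mathbb E\big[\tau^{-2};\ T<\tau^{-1}\le M\big]. \tag{3.2}$$

Put $\sigma^2=\mathbb E\bar D^2$. Then $F'\le\sigma\sqrt F$, and hence $F(r)\le\sigma^2r^2/4$. Let $m=\mathbb E[\tau^{-2};\tau^{-1}\le M]$. Applying Cauchy-Schwarz to (3.2) with $T=0$ gives
$$m\le\sigma\big(m+M^2F(1/M)\big)^{1/2}\le\sigma(m+\sigma^2/4)^{1/2}.$$
Thus $m$ is bounded in $M$, and $\mathbb E\tau^{-2}<\infty$. Letting $M\to\infty$ in (3.2) proves (3.1). The last identity follows by taking $T=0$ and expanding the square. ∎

**Example.** Take Gamma noise with $L>2$, and let $\hat\mu_i=(1-\alpha)Y_i+\alpha\bar Y$, where $\bar Y$ is the average of the entries and $0<\alpha\le1$. Then $\tau=-\alpha^{-1}\log(1-\min_iY_i/\bar Y)$.

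### 3.2. Encounters of two Lévy paths

Let $(X_t)$ be a Lévy process in $\mathbb R^d$ started at $0$. Denote its generator by $\mathcal A$, its semigroup by $P_t$, and its exponent by $\Psi$, so that $\mathbb Ee^{\mathrm i\langle k,X_t\rangle}=e^{t\Psi(k)}$. We assume that
$$X_1\text{ has moments of all orders},\qquad \operatorname{Re}\Psi(k)\le-c\min(\|k\|^2,1). \tag{3.3}$$
Put $b=\mathbb EX_1$. Let $Q=d$ if $b=0$, and $Q=d+1$ otherwise. We write $C_b^2$ for the $C^2$ functions that are bounded together with their first two derivatives.

**Proposition 3.2.** *Under (3.3), the following are equivalent.*

(a) *Some non-zero $u\in C_b^2$ satisfies $u^2+2\mathcal Au\le0$.*

(b) *For an independent copy $X'$ of $X$, $\int_0^\infty\!\int_0^\infty\mathbb P(\|X_s-X'_t\|\le1)\,ds\,dt<\infty$.*

(c) $Q\ge5$.

*Proof. (b) ⇔ (c).* This is the usual Fourier computation. Since $\Psi(k)=\mathrm i\langle b,k\rangle+O(\|k\|^2)$, assumption (3.3) gives
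$$|\Psi(k)|\asymp|\langle b,k\rangle|+\|k\|^2\qquad(\|k\|\le1). \tag{3.4}$$
So $|\Psi|^{-2}$ is integrable near $0$ exactly when $Q\ge5$. When $b\neq0$, this is seen by integrating first along $b$.

Let $\phi\ge0$ be a non-zero smooth function with compact support, and put $g_\lambda=\int_0^\infty e^{-\lambda t}P_t\phi\,dt$. By Plancherel's theorem and monotone convergence,
$$\sup_{\lambda>0}\int g_\lambda^2=(2\pi)^{-d}\int\frac{|\hat\phi|^2}{|\Psi|^2}, \tag{3.5}$$
which is finite exactly under (c). The left side also equals $\iint\mathbb E\chi(X_s-X'_t)\,ds\,dt$, where $\chi(z)=\int\phi(x+z)\phi(x)\,dx$. We can choose $\phi$ so that $\chi$ lies above, or below, the indicator of the unit ball. This proves the equivalence.

*(a) ⇒ (c).* The bounded function $v(t)=P_tu(x)$ satisfies $v'\le-v^2/2$, by Dynkin's formula and Jensen's inequality. A negative initial value would make it blow up in finite time, so $u\ge0$. Dynkin's formula now gives $u\ge\frac12\int_0^\infty P_t(u^2)\,dt$. Choose $\phi$ as above with $\phi\le u^2/2$. Then $g=g_\lambda$ satisfies
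$$0\le g\le u,\qquad \mathcal Ag=\lambda g-\phi\ge-\phi.$$

Fix $\varepsilon>0$ and let $H=g^2/(u+\varepsilon)$. For every real $r$ we have $H\ge2rg-r^2(u+\varepsilon)$. Equality holds at a given point $x$ when $r=g(x)/(u(x)+\varepsilon)\in[0,1]$. A generator is non-negative at a global minimum, so at $x$,
$$\mathcal AH\ge2r\mathcal Ag-r^2\mathcal Au\ge-2\phi+\frac{g^2u^2}{2(u+\varepsilon)^2}.$$
The function $H$ and its first two derivatives are bounded and integrable, so $\int\mathcal AH=0$. We integrate and let $\varepsilon\to0$, noting that $g=0$ where $u=0$. This gives $\int g_\lambda^2\le4\int\phi$ for every $\lambda$, and (3.5) yields (c).

*(c) ⇒ (a).* Let $x^\perp$ be the projection of $x$ on $b^\perp$, which is the whole space if $b=0$. Put
$$N(x)=\big(1+\langle b,x\rangle^2+\|x^\perp\|^4\big)^{1/4},\qquad a=Q+\tfrac12,\qquad f=N^{-a}.$$
The function $N$ is even and subadditive, and $\{N\le R\}$ has volume $O(R^Q)$. Moreover $|\partial^\alpha f|\le C_\alpha f$ for every multi-index $\alpha$. Hence $\hat f$ is bounded and rapidly decreasing. The function $F=\int_0^\infty P_tf\,dt$ has Fourier transform $-\hat f/\Psi$, which is integrable against every polynomial. So $F\in C_b^2$ and $\mathcal AF=-f$.

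We claim that $F^2\le Cf$. For $T\ge1$, Fourier inversion, (3.3) and (3.4) give
$$\int_T^\infty P_tf(x)\,dt\le C\int\frac{|\hat f|\,e^{T\operatorname{Re}\Psi}}{|\Psi|}\le CT^{-(Q-2)/2}\log(2T).$$
When $b\ne0$, the last bound is obtained by integrating first along $b$, which produces a factor $\log(2/\|k^\perp\|)$.

Since $Q\ge5$, there is $\beta<1$ with $\beta(Q-2)>a/2$. Take $T=N(x)^{2\beta}$. The process $X^\perp$ is centered, so $\mathbb EN(X_t)^n\le C_nT^{n/2}$ for all $t\le T$ and all $n$. Markov's inequality with $n$ large then gives
$$P_tf(x)\le(N(x)/2)^{-a}+\mathbb P\big(N(X_t)>N(x)/2\big)\le CN(x)^{-a}\qquad(t\le T).$$
Altogether,
$$F\le CN^{2-a}+CN^{-\beta(Q-2)}\log(2N)\le CN^{-a/2}.$$
This proves the claim, and a small positive multiple of $F$ satisfies (a). ∎

**Theorem 3.3 (Intersection criterion).** *Suppose that, in suitable coordinates, the observation is $\xi+Z$, with $\xi$ ranging over $\mathbb R^d$. Let $Z$ have a smooth positive density $q$, with $\partial^\alpha q/q\in L^2(q)$ for all $\alpha$. Suppose that a loss estimator has error $D=w(Z)\in L^2$, and that*
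$$\mathbb E\big[w(Z)e^{\mathrm i\langle k,Z\rangle}\big]=\Psi(k)\,\mathbb Ee^{\mathrm i\langle k,Z\rangle}\qquad(k\in\mathbb R^d) \tag{3.6}$$
*for a Lévy exponent satisfying (3.3). Then the estimator is admissible if and only if the integral in (b) is infinite, that is, if and only if $Q\le4$.*

*Proof.* Identity (3.6) says that $wq=\mathcal A^*q$, where $\mathcal A^*$ is the generator of $-X$. If $Q\ge5$, take $u$ from (a). Then
$$\Delta(u)=\mathbb E[(u^2+2\mathcal Au)(\xi+Z)]\le0$$
for all $\xi$, so the estimator is inadmissible.

Conversely, let $\Delta(\gamma)\le0$ for all $\xi$, and put $u(\xi)=\int\gamma(x)q(x-\xi)\,dx$. By (1.2) and Cauchy-Schwarz,
$$\sup_\xi\int|\gamma(x)|\,|\partial^\alpha q(x-\xi)|\,dx<\infty\quad\text{for all }\alpha.$$
Thus $u\in C_b^2$. The same bounds, with Taylor's formula in the Lévy-Khintchine form of $\mathcal A$, allow us to apply $\mathcal A$ under the integral. This gives $\mathcal Au(\xi)=\mathbb E[w(Z)\gamma(\xi+Z)]$, and therefore
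$$u^2+2\mathcal Au\le\mathbb E\gamma^2+2\mathcal Au=\Delta(\gamma)\le0. \tag{3.7}$$
If $Q\le4$, Proposition 3.2 forces $u=0$. Then (3.7) forces $\gamma=0$. ∎

For Gaussian noise and $\hat\mu=Y$, we have $w(Z)=(\|Z\|^2-d)/2$, and $X$ is Brownian motion. Johnstone's threshold is thus the classical threshold for intersections of centered random walks [4]. Under Gamma noise the process acquires a drift, which lowers the threshold by one.

## 4. Admissibility under Gamma noise

Let $Y_i=\mu_iG_i/L$, where $\mu\in(0,\infty)^d$ and the $G_i$ are independent Gamma variables with shape $L>1$ and unit scale. A linear predictor $\hat\mu=WY$ takes values in $(0,\infty)^d$ exactly when $W$ has non-negative entries and no zero row, which we assume.

Here $A(\theta)=L\sum_i\log\mu_i$ and $\hat A=L\sum_i(\log(LY_i)-\psi(L))$. Equation (1.1) becomes
$$\bar D=\sum_iW_{ii}(G_i-L)+\sum_{i\ne j}W_{ij}(G_i-L+1)\frac{Y_j}{Y_i}, \tag{4.1}$$
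$$D=\bar D+S,\qquad S=-L\sum_i(\log G_i-\psi(L)). \tag{4.2}$$

**Theorem 4.1 (Linear filters under Gamma noise).**

1. *SUKLS is admissible for $\overline{\mathrm{KLS}}$ if and only if $W$ is diagonal.*
2. *$\mathrm{SUKLS}^c$ is admissible for KLS if and only if either $W$ is diagonal and $d\le3$, or $d=4$ and $W=L\psi'(L)\mathrm{Id}_4$.*

Since $L\psi'(L)>1$, the predictor $\hat\mu=Y$ has an admissible $\mathrm{SUKLS}^c$ exactly when $d\le3$. For the kernel smoothers used in the experiments of [3], both estimators are inadmissible at every bandwidth. This contrasts with Proposition 2.1, where mild smoothing can restore admissibility in any dimension.

### 4.1. Proof for diagonal filters

We observe $\log Y=\xi+Z$, with $\xi_j=\log(\mu_j/L)$ and $Z_j=\log G_j$. Each $\partial^\alpha q/q$ is a polynomial in $G$, and $D$ is a function of $Z$. From $\mathbb EG_j^s=\Gamma(L+s)/\Gamma(L)$ we obtain
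$$\mathbb E[(G_j-L)G_j^s]=s\,\mathbb EG_j^s,\qquad \mathbb E[G_j^s\log G_j]=\psi(L+s)\,\mathbb EG_j^s. \tag{4.3}$$
Hence (3.6) holds with
$$\begin{aligned}\Psi(k)&=\sum_j\Big[\mathrm iW_{jj}k_j-L\big(\psi(L+\mathrm ik_j)-\psi(L)\big)\Big]\\&=\sum_j\Big[\mathrm iW_{jj}k_j+L\int_0^\infty(e^{-\mathrm ik_jx}-1)\frac{e^{-Lx}}{1-e^{-x}}\,dx\Big],\end{aligned}$$
by Gauss's integral for $\psi$. This is the exponent of a Lévy process whose coordinates rise at speed $W_{jj}$ and jump downwards. Its Lévy measure has exponential tails, and
$$\operatorname{Re}\Psi(k)\le-\sum_j\frac{k_j^2}{L^2+k_j^2}.$$
So (3.3) holds, with $b_j=W_{jj}-L\psi'(L)$. Theorem 3.3 gives part 2 for diagonal $W$.

For $\bar D$, identity (3.6) holds with $\mathcal A=\sum_jW_{jj}\partial_j$. The derivation of (3.7) does not use the lower bound on $-\operatorname{Re}\Psi$. It therefore gives a bounded $u$ with $u'\le-u^2/2$ along every line of direction $(W_{jj})_j$. A negative value would blow up forwards, and a positive value would blow up backwards. Hence $u=0$ and $\gamma=0$, in every dimension. ∎

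### 4.2. Proof for non-diagonal filters

Let $\mathcal E=\{(i,j):i\ne j,\ W_{ij}>0\}$, which is non-empty. If $L\le2$, the singularity $1/Y_i$ in (4.1) makes both reliabilities infinite. Both losses are square integrable, so the zero estimator is better. From now on $L>2$. Since $e^{tW}$ preserves the positive orthant for $t\geq0$, Theorem 3.1 applies.

Put $R(y)=\max_{(i,j)\in\mathcal E}y_j/y_i$. All constants below depend only on $W$ and $L$.

**Lemma 4.2.** *On $(0,\infty)^d$ we have $c(1+R)\le1+\tau^{-1}\le C(1+R)$.*

*Proof.* Let $r=\max_i(Wy)_i/y_i$, so that $1+r\asymp1+R(y)$. Entrywise, $W^ny\le r^ny$, and hence $e^{-tW}y\ge(2-e^{tr})y$. This gives $\tau\ge(\log2)/r$.

For the reverse bound, let $0<s<\min(\tau,1)$. The function $g(t)=(e^{-stW}y)_i$ is positive and non-increasing on $[0,1]$. By the Cayley-Hamilton theorem, it solves a monic linear differential equation of order $d\ge2$ whose coefficients are continuous in $s\in[0,1]$. The supremum norm on $[0,1]$ of a solution is continuous in $s$ and in the initial data, and it is positive for non-zero initial data. By compactness and homogeneity, $|g'(0)|\le C\sup_{[0,1]}|g|$. This reads $s(Wy)_i\le Cy_i$, so $r\le C/\min(\tau,1)$. ∎

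In particular, $\tau$ is finite wherever $R$ is large. Theorem 3.1 then completes the proof of part 1.

For $\mathrm{SUKLS}^c$, the term $S$ may cancel the gain of the flow correction when $\rho=R(\mu)$ is very small. We combine two corrections to cover all values of $\rho$. We shall use that $R(Y)\le\rho R(G)$ and $\mathbb ER(G)^2<\infty$.

*Step 1: a correction for small $\rho$.* For $(i,j)\in\mathcal E$ and $0<s\le\frac12$, let $f_{ij}=(Y_j/Y_i)^s$. Integration by parts in (1.1) has no boundary term, because $L-1-s>0$. It gives
$$\mathbb E[\bar Df_{ij}]=s\,\mathbb E\Big[f_{ij}\Big(\frac{(WY)_j}{Y_j}-\frac{(WY)_i}{Y_i}\Big)\Big].$$
We have $(WY)_l/Y_l=W_{ll}+O(R(Y))$ for every $l$. Together with (4.3), this yields
$$\mathbb E[Df_{ij}]=\kappa_{ij}(s)\,\mathbb Ef_{ij}+O(\rho^{1+s})$$
uniformly in $\mu$, where
$$\kappa_{ij}(s)=s(W_{jj}-W_{ii})-L\big(\psi(L+s)+\psi(L-s)-2\psi(L)\big).$$
Each $\kappa_{ij}$ is strictly convex, so we can fix an $s$ at which none of them vanishes. Define
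$$\gamma_1=-\sum_{(i,j)\in\mathcal E}\operatorname{sign}(\kappa_{ij}(s))\,f_{ij}.$$
Since $\mathbb Ef_{ij}$ is a positive constant times $(\mu_j/\mu_i)^s$, we have
$$\mathbb E[D\gamma_1]\le-c\rho^s+C\rho^{1+s},\qquad\mathbb E\gamma_1^2\le C\rho^{2s}.$$
Hence there is a constant $\rho_0\in(0,1]$ such that, for all $0<\eta\le1$ and all $\mu$,
$$\Delta(\eta\gamma_1)\le\eta\big(-c\rho^s+C\rho^2\mathbf 1_{\rho>\rho_0}\big). \tag{4.4}$$

*Step 2: a truncated flow correction.* For large $T$, put
$$\gamma_2=(\tau^{-1}-T)_+,\qquad B=\{\tau^{-1}>T\},\qquad\pi=\mathbb P(B),\qquad m=\mathbb E[\tau^{-2};B].$$
Then $m\ge T^2\pi$ and $\mathbb E\gamma_2^2\le m$. By (3.1), $\mathbb E[\bar D\gamma_2]=-m$. Using $2S\gamma_2\le\gamma_2^2/2+2S^2\mathbf 1_B$, we get
$$\Delta(\gamma_2)\le-\frac m2+2\,\mathbb E[S^2;B]\le-\frac m2+C_1\pi\log^2\frac e\pi.$$
The last bound follows by splitting at $|S|=C\log(e/\pi)$, since the law of $S$ has exponential tails and does not depend on $\mu$.

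If $C_1\log^2(e/\pi)\le T^2/4$, the last term is at most $m/4$. Otherwise $\pi\le e^{1-cT}$, and that term is at most $Ce^{-cT}\pi^{1/2}$. For large $T$, Lemma 4.2 gives $B\subset\{R(Y)>1\}$, so $\pi\le C\rho^{2s}$ by Markov's inequality. In both cases,
$$\Delta(\gamma_2)\le-\frac m4+Ce^{-cT}\rho^s. \tag{4.5}$$

*Step 3: combination.* Suppose that $\rho>\rho_0$, and choose $(i,j)\in\mathcal E$ with $\rho=\mu_j/\mu_i$. By Lemma 4.2, there is a constant $K$ such that
$$G_j/G_i\ge KT\quad\Longrightarrow\quad\tau^{-1}>T\rho/\rho_0\ge\max(T,\rho).$$
The event on the left has probability at least $cT^{-L}$. Hence $m\ge cT^{-L}\rho^2\mathbf 1_{\rho>\rho_0}$.

Take $\eta=T^{-L-1}$ and $\gamma=(\eta\gamma_1+\gamma_2)/2$. The convexity of $\Delta$, (4.4) and (4.5) give
$$2\Delta(\gamma)\le-\big(cT^{-L}-CT^{-L-1}\big)\rho^2\mathbf 1_{\rho>\rho_0}-\big(cT^{-L-1}-Ce^{-cT}\big)\rho^s.$$
For $T$ large enough, this is negative for every $\mu$. The proof of Theorem 4.1 is complete. ∎

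## 5. Admissibility under inverse Gaussian noise

Let the $Y_i$ be independent inverse Gaussian variables with known shape. By rescaling we may take the shape equal to $1$. With $\nu_i=1/\mu_i>0$, the density is
$$p=\prod_i(2\pi y_i^3)^{-1/2}\exp\Big(\nu_i-\frac{\nu_i^2y_i}2-\frac1{2y_i}\Big).$$
For $\hat\mu=Y$, the variable $2\,\mathrm{KLS}=\sum_i(\nu_iY_i-1)^2/Y_i$ has the $\chi^2_d$ law, and $\mathrm{SUKLS}^c=d/2$. The estimator and the law of its error are thus the same as under Gaussian noise, yet the critical dimension differs.

**Theorem 5.1 (Inverse Gaussian noise).** *For $\hat\mu=Y$, the estimator $\mathrm{SUKLS}^c=d/2$ is admissible if and only if $d=1$. For $d\ge2$, the estimator*
$$\frac d2-\frac1{1+\sum_iY_i^{-1}}$$
*is strictly more reliable for every $\mu$.*

*Proof.* We have $\partial_{\nu_i}p=(1-\nu_iy_i)p$ and $\partial^2_{\nu_i}p=((1-\nu_iy_i)^2-y_i)p$. Let $\gamma$ be square integrable for every $\nu$. Differentiating the Laplace transform gives
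$$2\,\mathbb E[D\gamma]=\sum_i\partial_{\nu_i}^2\mathbb E[\gamma/Y_i]. \tag{5.1}$$

*The case $d=1$.* Suppose that $\Delta(\gamma)\le0$ for all $\nu$, with $\gamma\ne0$. By (1.2), $\mathbb E\gamma^2\le2$. Put $F(\nu)=\mathbb E[\gamma/Y]$. Since $\mathbb EY^{-2}=\nu^2+3\nu+3\le3(1+\nu)^2$, Cauchy-Schwarz and (5.1) give
$$F^2\le6(1+\nu)^2,\qquad F''\le-\mathbb E\gamma^2\le-\frac{F^2}{3(1+\nu)^2}. \tag{5.2}$$
Thus $F'$ decreases strictly to a finite limit $\ell$, and $F/(1+\nu)\to\ell$. If $\ell\ne0$, then $\limsup F''<0$, which contradicts the convergence of $F'$. So $\ell=0$ and $F'>0$.

Next, $F-F'=\nu\,\mathbb E\gamma\to0$ as $\nu\to0$, while $F'\ge F'(1)>0$ on $(0,1]$. Hence $F$ is positive near $0$, and therefore everywhere. Integrating (5.2) over $(\nu,\infty)$ and using that $F$ increases, we obtain
$$F'(\nu)\ge\frac{F(\nu)^2}{3(1+\nu)},\qquad\text{that is,}\qquad\Big(\frac1F\Big)'\le-\frac1{3(1+\nu)}.$$
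This makes $1/F$ negative for large $\nu$, a contradiction.

*The case $d\ge2$.* Put $H=\sum_iY_i^{-1}$ and $n=\sum_i\nu_i$. For $a\ge1$, let $\gamma_a=e^{-(a^2-1)H/2}$. The identity
$$\int_0^\infty(2\pi y^3)^{-1/2}e^{-a^2/(2y)-\nu^2y/2}\,dy=a^{-1}e^{-a\nu}$$
and its derivative in $a$ give
$$\mathbb E\gamma_a=a^{-d}e^{-(a-1)n},\qquad\mathbb E[\gamma_a/Y_i]=a^{-d-2}(1+a\nu_i)e^{-(a-1)n}.$$
By (5.1),
$$2\,\mathbb E[D\gamma_a]=a^{-d-2}\big(a(a-1)^2n-d(a^2-1)\big)e^{-(a-1)n}.$$
Let $\gamma=1/(1+H)$ and $k(a)=e^{-(a^2-1)/2}$. Then
$$\gamma=\int_1^\infty\gamma_a\,a\,k(a)\,da,\qquad\gamma^2=\int_1^\infty\frac{a^2-1}2\,\gamma_a\,a\,k(a)\,da.$$
Write $\omega(a)=(a-1)a^{-d}k(a)e^{-(a-1)n}$. Integrating by parts in $a$ to remove the factor $n$, we find
$$2\,\mathbb E[D\gamma]=-\int_1^\infty\big(2(d-1)+a(a-1)\big)\,\omega(a)\,da,\qquad\mathbb E\gamma^2=\int_1^\infty\frac{a(a+1)}2\,\omega(a)\,da.$$
Therefore
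$$\Delta(\gamma)=-\int_1^\infty\Big(2(d-1)+\frac{a(a-3)}2\Big)\omega(a)\,da.$$
This is negative, because $a(a-3)/2\ge-9/8$. ∎

## 6. Conclusion

We have studied when the unbiased estimator of the synthesis loss can be made uniformly more reliable. Three findings stand out: 1) under Gamma noise, every linear filter that mixes two coordinates makes SUKLS inadmissible, and the flow of the filter gives an explicit improvement whenever the reliability is finite; 2) the constant $A(\theta)$, which plays no role in parameter selection, creates a critical dimension once it is estimated; 3) for the maximum likelihood predictor, this dimension is four, three and one under Gaussian, Gamma and inverse Gaussian noise respectively.

These results concern the reliability for a fixed predictor. We do not claim that the corrected estimators are themselves admissible, or that minimizing them selects better parameters. These two questions remain open, as does the admissibility of the estimators of the analysis loss proposed in [3].

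## References

[1] J. O. Berger. Inadmissibility results, and Admissibility results, for generalized Bayes estimators of coordinates of a location vector. *Ann. Statist.* 4 (1976), 302–333 and 334–356.

[2] L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42 (1971), 855–903.

[3] C.-A. Deledalle. Estimation of Kullback-Leibler losses for noisy recovery problems within the exponential family. arXiv:1512.08191.

[4] P. Erdős and S. J. Taylor. Some intersection properties of random walk paths. *Acta Math. Acad. Sci. Hungar.* 11 (1960), 231–248.

[5] D. Fourdrinier and M. T. Wells. On improved loss estimation for shrinkage estimators. *Statist. Sci.* 27 (2012), 61–81.

[6] H. Fujita. On the blowing up of solutions of the Cauchy problem for $u_t=\Delta u+u^{1+\alpha}$. *J. Fac. Sci. Univ. Tokyo Sect. I* 13 (1966), 109–124.

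[7] Q. Gu, L. Hao, X. Huang and Y. Sun. Flow decomposition, Green testing, and Lane–Emden inequalities on weighted graphs. arXiv:2604.24932.

[8] I. M. Johnstone. On inadmissibility of some unbiased estimates of loss. In *Statistical Decision Theory and Related Topics IV*, vol. 1, Springer (1988), 361–379.

[9] C. Lele. Inadmissibility of loss estimators. *Statist. Decisions* 10 (1992), 309–322.

[10] C. Lele. Admissibility results in loss estimation. *Ann. Statist.* 21 (1993), 378–390.

[11] X. Li and F. Komaki. Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.

[12] T. Matsuda. Inadmissibility of the corrected Akaike information criterion. *Bernoulli* 30 (2024).

[13] S. Portnoy. Admissibility of the best invariant estimator of one co-ordinate of a location vector. *Ann. Statist.* 3 (1975), 448–450.

[14] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9 (1981), 1135–1151.
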